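# Bayesian Logistic Regression Regret: What Does a Fixed Prior Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Bayesian mixtures can be from optimal in online logistic regression. Shamir (2020) paired grid-based lower bounds with mixture-based upper bounds under $L_1$, $L_2$ and $L_\infty$ constraints on the parameters. We find the limit of this program for an arbitrary norm constraint.

Suppose the features are bounded in $L_\infty$ or $L_2$ and the minimax regret is $R\ge1$. Then some prior attains regret $\tilde O(R^{3/2})$, and the exponent $3/2$ cannot be improved. In dimension polynomial in the horizon $T$, we construct norms for which every prior has regret $\tilde\Omega(\min\{T,R^{3/2}\})$. This holds even for priors on arbitrary nonlinear experts, and even for i.i.d. examples whose labels follow the logistic model. For one polytope inside the unit $L_1$ ball, the minimax regret is $\tilde O(T^{1/3})$, while the best prior has regret $\sqrt T/2-O(1)$.

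We also obtain the sharp laws, up to logarithmic factors, for features bounded in any $L_q$ with $q>1$ and for arbitrary feature sets, in both the worst-case and the well-specified setting.

## 1. Introduction

Logistic regression turns a feature vector into a probability for a binary label. In its online form, an algorithm sees the features of an example, announces a probability, and pays the logarithmic loss on the true label. Its *regret* is its total loss minus that of the best parameter vector in a set $\Theta$. This set is usually a norm ball, and the norm expresses what is believed about the parameters.

The standard way to obtain small regret is to fix a prior and predict with the posterior average. Kakade and Ng (2005), Foster et al. (2018) and Shamir (2020) all do so. Shamir motivates this choice by a principle of universal compression: mixture codes are as good as any other code (Merhav and Feder, 1995).

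In regression, that principle supplies a prior for each feature sequence separately. An online mixture must use one prior for all of them. We ask how much this can cost, and hence how far regret bounds can be improved by choosing a better prior.

**Paper Outline:** Section 2 summarizes the results, and Section 3 reviews earlier work. Section 4 gives definitions, and Section 5 collects tools. The lower bounds are in Section 6 and the matching upper bounds are in Section 7. The appendices contain the proofs.

## 2. Summary of Contributions and Methods

We let $\Theta$ be any compact, convex, symmetric set. The notation $\tilde O$ and $\tilde\Omega$ hides logarithms of the horizon, the dimension and the radius of $\Theta$. Our contributions are:

- Lower bounds that hold for every prior and exceed the minimax regret by a polynomial factor. They hold in Shamir's setting $\|x_t\|_\infty\le1$, with only the norm on the parameters changed.
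- Upper bounds for every norm, which match these lower bounds.
- An example in which the regret of the best prior is determined to within an additive constant.
- A description of how the cost of a fixed prior depends on the feature set and on whether the model is correct.

Table 1 summarizes Theorems 4 and 6. Each entry in its two middle columns is an upper bound for all norms and is attained by some norm.

**Table 1.** Largest possible regret of the best prior when the minimax regret is $R$. Entries hold up to logarithmic factors and are capped at $T$.

| Features | Worst-case labels | Well-specified labels | Linear regret possible from |
|---|---|---|---|
| $L_q$ ball, $2\le q\le\infty$ | $R^{3/2}$ | $R^{3/2}$ | $R=T^{2/3}$ |
| $L_q$ ball, $1<q<2$ | $R^{3/2}\,T^{1/q-1/2}$ | $R^{3q/(3q-2)}$ | $R=T^{1-2/(3q)}$ |
| Arbitrary subset of $[-1,1]^d$ | $R^{3/2}\sqrt T$ | $R^3$ | $R=T^{1/3}$ |

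For the lower bounds, we build a polytope whose vertices encode exponentially many random labeled samples. There are so many samples that no prior can favor their labels. They overlap so little that six of their points identify one. An algorithm can therefore learn from the *features* which vertices matter, whereas a posterior is updated only through the likelihood of the labels. The main work is to keep this advantage over the whole convex hull and the whole feature set.

For the upper bounds, we show that if no fixed design distinguishes many parameters, then $\Theta$ is close to a low-dimensional subspace. We place a grid on the subspace and handle the remainder by sampling.

## 3. Related Work

The redundancy-capacity theorem (Davisson, 1973; Merhav and Feder, 1995) identifies minimax redundancy with a channel capacity, and shows that a mixture attains it. For logistic regression, Kakade and Ng (2005) analyzed Gaussian priors, and Foster et al. (2018) analyzed uniform priors on norm balls. Shamir (2020) added grid priors and capacity lower bounds for three norms.

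Later work refined the fixed-design regret (Jacquet et al., 2021; Drmota et al., 2026) and made the mixture cheaper to compute (Di Gennaro et al., 2026). Qian et al. (2024) used priors that depend on a design known in advance. These papers do not compare the best fixed prior with the best algorithm for a general constraint.

For general expert classes, minimax regret is studied through sequential covers and contextual Shtarkov sums (Wu et al., 2022; Liu et al., 2024; Jia et al., 2025). Algorithms based on sequential covers average over predictors that depend on past features, an idea that goes back to Ben-David et al. (2009). Our algorithm in Appendix B.4 is of this kind.

Two earlier separations are closest to ours. Ryabko (2016) constructed a class of processes for which sublinear regret is achievable, yet every prior *supported on the class* has linear regret. His example is misspecified. For well-specified sequence prediction without side information, he showed that mixtures are asymptotically minimax (Ryabko, 2017).

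In private learning, Feldman and Xiao (2015) gave binary concept classes with Littlestone dimension two and unbounded representation dimension. Alon et al. (2024) related the latter to the probability that a random hypothesis fits a sample, and dually to fractional cliques. The underlying combinatorial obstruction is theirs, and property (W2) below is a fractional clique condition. Their classes are not convex, and their gap is unbounded. We show that convexity limits the gap, and we find the limit.

To our knowledge, neither direction of Table 1 was known. For comparison, with linear losses a fixed regularizer is nearly optimal for general pairs of norms (Srebro et al., 2011).

We also use several established techniques. These are Maurey's sampling argument (Pisier, 1981; see Gerchinovitz and Yu, 2014, for online regression), the triangular determinant argument from the theory of widths (Pietsch, 1980), and restricted isometries built from nearly disjoint sets (DeVore, 2007; Allen-Zhu et al., 2016).

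## 4. Problem Formulation, Notation and Definitions

Logarithms are natural, $T\ge2$, and $[n]=\{1,\dots,n\}$. Features lie in a compact set $\mathcal X\subseteq[-1,1]^d$, and labels lie in $\{-1,1\}$. Write $\sigma(z)=1/(1+e^{-z})$ and $\ell(z,y)=-\log\sigma(yz)$. A parameter $\theta$ assigns the probability
$$p_\theta(y^T|x^T)=\prod_{t=1}^T\sigma(y_t\,x_t^\top\theta).$$

An algorithm $\mathcal A$ predicts $y_t$ from $x_t$ and the earlier examples. Let $p_{\mathcal A}(y^T|x^T)$ be the product of its predictions on $S_T=(x_t,y_t)_{t\le T}$, and define
$$\mathrm{Regret}(\mathcal A,S_T,\theta^*)=\log\frac{p_{\theta^*}(y^T|x^T)}{p_{\mathcal A}(y^T|x^T)}.$$

A *norm ball* is a compact, convex, symmetric set $\Theta\subset\mathbb R^d$. Put
$$\|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}|x^\top\theta|,$$
and let $B$ be an upper bound on $\|\theta\|_{\mathcal X}$ over $\Theta$. We do not require $\Theta$ to have an interior. Adding an $L_1$ ball of radius $1/T$ supplies one, preserves all lower bounds, and increases worst-case regret by at most $1$.

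An *expert* is any conditional distribution $f(y|x)$. A *mixture* with prior $\pi$ on experts is the algorithm with
$$p_\pi(y^T|x^T)=\int\prod_{t=1}^T f(y_t|x_t)\,\pi(df).$$
The prior may depend on $\Theta$, $\mathcal X$ and $T$, but not on the data. The mixture is *logistic* if its experts are logistic models with parameters in $\mathbb R^d$, as in Shamir (2020).

We compare four quantities:
$$
\begin{aligned}
\mathcal R&=\inf_{\mathcal A}\ \sup_{S_T,\ \theta^*\in\Theta}\mathrm{Regret}(\mathcal A,S_T,\theta^*),\\
\mathcal R_{\rm mix}&=\inf_{\pi}\ \sup_{S_T,\ \theta^*\in\Theta}\mathrm{Regret}(\pi,S_T,\theta^*),\\
\bar{\mathcal R}_{\rm mix}&=\inf_\pi\ \sup_{x^T,\ \theta^*\in\Theta}D\big(p_{\theta^*}(\cdot|x^T)\,\|\,p_\pi(\cdot|x^T)\big),\\
\mathcal C&=\sup_{x^T}\ \sup_{\nu}\ I(\theta;Y^T).
\end{aligned}
$$
In the last line, $\theta$ has a finitely supported law $\nu$ on $\Theta$, and $Y^T\sim p_\theta(\cdot|x^T)$. Thus $\mathcal C$ is the fixed-design capacity, which Shamir's grids bound from below. Averaging over $\theta$ and $Y^T$ gives $\mathcal C\le\mathcal R$. Predicting $1/2$ in every round gives $\mathcal R_{\rm mix}\le T\log 2$. Hence
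$$\mathcal C\le\mathcal R\le\mathcal R_{\rm mix}\le T\log2,\qquad \bar{\mathcal R}_{\rm mix}\le\mathcal R_{\rm mix}.$$

We consider two kinds of setting, each with an exponent $s$.

- In the **$L_q$ setting**, $\mathcal X$ is the unit $L_q$ ball for a fixed $q\in(1,\infty]$, and $s=\min\{q,2\}$. Here $\|\theta\|_{\mathcal X}=\|\theta\|_{q'}$, where $1/q+1/q'=1$.
- In the **general setting**, $\mathcal X$ is arbitrary and $s=1$.

Implicit constants depend only on $q$. The rates of Table 1 are
$$F_s(k)=\min\{T,\ k^{3/2}T^{1/s-1/2}\},\qquad G_s(k)=\min\{T,\ k^{3s/(3s-2)}\}.$$

## 5. Useful Methods

### 5.1 Lower Bounds from Noisy Signs

If $T$ rounds are divided among $m$ feature vectors, then logits of size $\sqrt{m/T}$ are detectable. The next lemma quantifies this.

**Lemma 1.** *Let $m\in[T]$ and $\epsilon=\sqrt{m/T}$. Let $I(n)$ be the mutual information between a uniform sign $\beta$ and $n$ conditionally independent labels with logit $\epsilon\beta$. If $n\sim\mathrm{Binomial}(T,1/m)$, then $\mathbb E\,I(n)\ge1/20$.*

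### 5.2 Upper Bounds from Randomized Comparators

We use a variant of the variational bound of Kakade and Ng (2005).

**Lemma 2.** *Let $\mathcal A$ be the posterior average of countably many predictors $\psi$ with prior weights $w(\psi)$. In round $t$, predictor $\psi$ uses a logit $z_t(\psi)$ determined by $x_1,\dots,x_t$. Fix $x^T$ and $\theta^*$, and draw $\psi$ from any finitely supported distribution. Put $z_t^*=x_t^\top\theta^*$ and $Z_t=z_t(\psi)-\mathbb Ez_t(\psi)$. Then, for all labels,*
$$\mathrm{Regret}(\mathcal A,S_T,\theta^*)\le\mathbb E\log\frac1{w(\psi)}+\sum_{t}\Big(|\mathbb Ez_t(\psi)-z_t^*|+\mathbb E\min\{|Z_t|,Z_t^2/8\}\Big).\tag{1}$$
*If the labels are drawn from $\theta^*$, the expected regret is at most*
$$\mathbb E\log\frac1{w(\psi)}+\frac18\sum_t\mathbb E\big(z_t(\psi)-z_t^*\big)^2.\tag{2}$$

Both lemmas are proved in Appendix A.

We also need an entropy bound. A function class $\mathcal F$ *$t$-shatters* a finite set if there is a level function $h$ with the following property: for each subset, some $f\in\mathcal F$ satisfies $f\le h$ on that subset and $f\ge h+t$ on the remaining points. Let $\mathrm{vc}(\mathcal F,t)$ be the largest size of a $t$-shattered set.

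**Theorem 3** (Mendelson and Vershynin, 2003, Theorem 1). *There are absolute constants $0<c_0\le1\le c_1$ with the following property. If the functions in $\mathcal F$ are bounded by $1$, $\mu$ is a probability measure, and $0<t<1$, then $\mathcal F$ can be covered by $(2/t)^{c_1\mathrm{vc}(\mathcal F,c_0t)}$ balls of radius $t$ in $L_2(\mu)$.*

## 6. Regret Lower Bounds for Bayesian Methods

**Theorem 4.** *Fix a setting, and let $k\in[T]$. There are a dimension $d=T^{O(1)}$ and symmetric polytopes $\Theta_1,\Theta_2\subset\mathbb R^d$, each with $B\le2T$ and*
$$\mathcal R=O(k\log T),$$
*such that*
$$\mathcal R_{\rm mix}(\Theta_1)\ge\tfrac38F_s(k)-1,\qquad \bar{\mathcal R}_{\rm mix}(\Theta_2)\ge\tfrac1{20}G_s(k)-2.$$
*In the general setting, this holds for a suitable $\mathcal X\subseteq\{0,1\}^d$. For every prior, the second bound is witnessed by i.i.d. examples with labels drawn from some $\theta^*\in\Theta_2$.*

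For example, take $\|x\|_\infty\le1$ and $k=\lceil T^{2/3}\rceil$. Every mixture then has linear regret, although regret $O(T^{2/3}\log T)$ is achievable. The second bound shows that misspecification is not the cause. It is enough that the feature distribution is unknown and related to $\theta^*$.

Inside an $L_1$ ball we can also identify the leading constant.

**Theorem 5.** *Let $\mathcal X=[-1,1]^d$ with $d=576\,T^9$, and let $1\le B\le\sqrt T$. There is a symmetric polytope $\Theta\subseteq\{\theta:\|\theta\|_1\le B\}$ with*
$$\mathcal R=O\big((B^2T)^{1/3}\log^{2/3}T\big)$$
*and*
$$\frac{B\sqrt T}2-\frac{B^2}8-2\ \le\ \mathcal R_{\rm mix}\ \le\ \frac{B\sqrt T}2.$$

The upper bound uses an isotropic Gaussian prior. For $B=1$, no prior improves on that bound by more than $3$ nats, although an unrestricted algorithm lowers the exponent from $1/2$ to $1/3$.

The two rates arise as follows. Each vertex of $\Theta$ gains about $B/(2\sqrt T)$ per round on its own labeled sample. On at least one of these samples, a mixture does essentially no better than a fair coin.

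An algorithm that watches the features can refer to any vertex with $O(\log T)$ bits, by pointing to six of its points in order of appearance. The vertices are nearly orthogonal. We use this to approximate any convex combination by $O(k)$ such references, with logit variance $O(B^2/k^2)$. Ordinary Maurey sampling would give variance $B^2/k$ and no separation. Balancing $k\log T$ against $B^2T/k^2$ gives the cube root. Appendix B proves both theorems.

## 7. Regret Upper Bounds for Bayesian Methods

The examples of Section 6 are the worst possible, up to logarithmic factors.

**Theorem 6.** *Fix a setting. Let $\Theta$ be any norm ball, and let $\Lambda=\log\big(dT(B+2)\big)$. Then*
$$\mathcal R_{\rm mix}=O\big(\Lambda^2F_s(\mathcal C+1)\big),\qquad\bar{\mathcal R}_{\rm mix}=O\big(\Lambda^2G_s(\mathcal C+1)\big).$$
*The first bound is attained by a finitely supported logistic mixture. So is the second when $s\in\{1,2\}$.*

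Since $\mathcal C\le\mathcal R$, these bounds also hold with $\mathcal R$ in place of $\mathcal C$. In Theorem 4 we have $\Lambda=O(\log T)$, so Table 1 follows. In Shamir's setting $q=\infty$, every norm satisfies
$$\mathcal C\ \le\ \mathcal R\ \le\ \mathcal R_{\rm mix}\ =\ O\big(\Lambda^2(\mathcal C+1)^{3/2}\big).$$
Thus capacity lower bounds and mixture upper bounds always agree to within the power $3/2$. By Theorem 4, no choice of grids and priors can guarantee a smaller power. The display also shows that the bound on $\mathcal R$ in Theorem 5 is tight up to logarithms.

Convexity is necessary. If only the vertices of our polytope are kept, one can have $\mathcal R=O(\log T)$ and $\mathcal R_{\rm mix}\ge 3T/8-1$ (Appendix B.5).

The exponent comes from a volume comparison. A norm ball that is not within $\delta$ of any $k$-dimensional subspace has a $k$-dimensional image of volume at least $(2\delta)^k/k!$. The labels resolve each of $k$ logits to accuracy about $\sqrt{k/T}$. Capacity of order $k$ therefore forces $\delta\lesssim k^{3/2}/\sqrt T$, up to logarithms. The same factorial produces the $d^3$ in Shamir's $L_1$ lower bound. A mixture pays about $\delta T^{1/s}$ for a remainder of size $\delta$. The proof is in Appendix C.

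## 8. Conclusions

We determined, up to logarithmic factors, the largest cost of a fixed prior in norm-constrained logistic regression. With features bounded in $L_\infty$ or $L_2$, it raises the minimax regret to the power $3/2$, even when the model is correct. Other feature sets can make it larger.

The extremal norms are random polytopes in large polynomial dimension, and we do not claim such a gap for the $L_1$, $L_2$ or $L_\infty$ balls themselves. The algorithm that beats the mixtures is not computationally efficient. The exact logarithmic factors remain open.

## References

- Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn. Restricted isometry property for general $p$-norms. *IEEE Trans. Inform. Theory*, 2016.
- N. Alon, S. Moran, H. Schefler and A. Yehudayoff. A unified characterization of private learnability via graph theory. *COLT*, 2024.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
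- L. D. Davisson. Universal noiseless coding. *IEEE Trans. Inform. Theory*, 1973.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
- M. Drmota, P. Jacquet, C. Wu and W. Szpankowski. Phase transition of regret for logistic regression with large weights. *ALT*, 2026.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.
- S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoret. Comput. Sci.*, 2014.
- P. Jacquet, G. I. Shamir and W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. *ALT*, 2021.
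- Z. Jia, Y. Polyanskiy and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.
- S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *NIPS 17*, 2005.
- Z. Liu, I. Attias and D. M. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849, 2024.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory*, 1995.
- A. Pietsch. *Operator Ideals*. North-Holland, 1980.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.
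- D. Ryabko. Things Bayes can't do. *ALT*, 2016.
- D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017.
- G. I. Shamir. Logistic regression regret: What's the catch? *COLT*, 2020.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.
- C. Wu, M. Heidari, A. Grama and W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022.

## Appendix A. Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Let $P_+$ and $P_-$ be the laws of the $n$ labels under the two signs. Their affinity is
$$\rho=\sum_y\sqrt{P_+(y)P_-(y)}=\cosh(\epsilon/2)^{-n}.$$
Shannon entropy is at most Rényi entropy of order $1/2$. Hence the posterior $(\alpha,1-\alpha)$ of $\beta$ has entropy at most $\log\big(1+2\sqrt{\alpha(1-\alpha)}\big)$. The mean of $2\sqrt{\alpha(1-\alpha)}$ is $\rho$, so Jensen's inequality gives
$$I(n)\ge\log2-\log(1+\rho)\ge(1-\rho)/2.$$
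Since $\epsilon\le1$, we have $1/\cosh(\epsilon/2)\le1/(1+\epsilon^2/8)\le1-\epsilon^2/9$. Therefore
$$\mathbb E\rho\le\Big(1-\frac{\epsilon^2}{9m}\Big)^T\le e^{-1/9}<0.9.\qquad\blacksquare$$

**Proof of Lemma 2.** For every $\psi$, the loss of $\mathcal A$ is at most $\log(1/w(\psi))+\sum_t\ell(z_t(\psi),y_t)$. As a function of $z$, the loss is $1$-Lipschitz, its derivative ranges over an interval of length $1$, and its second derivative is at most $1/4$. Hence
$$\ell(z+Z,y)\le\ell(z,y)+\ell'(z,y)Z+\min\{|Z|,Z^2/8\}.$$
For (1), expand around $\mathbb Ez_t(\psi)$, average over $\psi$, and use the Lipschitz property. For (2), expand around $z_t^*$ and use $\mathbb E\,\ell'(z_t^*,Y_t)=0$. $\blacksquare$

## Appendix B. Proof of Theorems 4 and 5

Fix $m\in[T]$ and $0<\epsilon\le1$. We construct a polytope $\Theta(m,\epsilon)$ and choose these two parameters in B.5.

### B.1 A family of labeled samples

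Let $N=2^{8T}$, $M=N^2$ and $U=[m]\times[N]$, so that $|U|\le2^{9T}$. A *word* $j$ consists of points $a_{j,i}\in\{i\}\times[N]$ and signs $\beta_{j,i}$, for $i\in[m]$. Let $W_j$ be its set of points. Write $\beta_j(a)$ for its sign at $a$, with $\beta_j(a)=0$ when $a\notin W_j$.

**Lemma 7.** *There are words $j=1,\dots,M$ with the following properties.*

**(W1)** *Every $J\subseteq[M]$ with $1\le|J|\le T$ satisfies $\big|\bigcup_{j\in J}W_j\big|>(m-3)|J|$.*

**(W2)** *If $\phi:U\times\{\pm1\}\to[0,2]$ satisfies $\phi(a,1)+\phi(a,-1)=2$ for all $a$, then*
$$\frac1M\sum_{j=1}^M\prod_{i=1}^m\phi(a_{j,i},\beta_{j,i})\le2.$$

**Proof.** Choose all points and signs independently and uniformly.

For (W1), fix $J$ of size $n\le T$ and reveal its $mn$ points one at a time. Each repeats an earlier point with conditional probability at most $T/N$. A violation needs at least $3n$ repeats, which has probability at most
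$$\binom{mn}{3n}(T/N)^{3n}\le(T^2/N)^{3n}.$$
There are at most $N^{2n}$ choices of $J$. So (W1) fails with probability at most $\sum_{n\ge1}(T^6/N)^n<1/2$.

For (W2), the left side is affine in each variable $\phi(a,1)\in[0,2]$ separately, because the points of a word are distinct. It is therefore maximized when every variable is $0$ or $2$. It then equals $2^m$ times the fraction of words that agree with a given labeling of $U$.

For a fixed labeling, the number of such words is $\mathrm{Binomial}(M,2^{-m})$. By Chernoff's bound, it exceeds twice its mean with probability at most $\exp(-M2^{-m}/3)$. A union bound over the labelings gives failure probability at most
$$\exp\big(mN\log 2-N^22^{-m}/3\big)<1/2.\qquad\blacksquare$$

By (W1), two words share at most five points. Also, for every $A\subseteq U$ and $|J|\le T$,
$$\sum_{j\in J}|W_j\cap A|\le|A|+3|J|.\tag{3}$$

### B.2 Embedding in polynomial dimension

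Let $H=4T^4$.

**Lemma 8.** *In each setting there are $d=T^{O(1)}$ and vectors $u_a\in\mathbb R^d$, $x_a\in\mathcal X$, for $a\in U$, with the following properties.*

**(E1)** *$x_a^\top u_a=1$, and $|x_a^\top u_{a'}|\le1/H$ for $a\ne a'$.*

**(E2)** *$\big(\sum_{a\in A}|x^\top u_a|^s\big)^{1/s}\le2$ for all $x\in\mathcal X$ and all $A\subseteq U$ with $|A|\le H$.*

*In the general setting, we take $\mathcal X=\{x_a:a\in U\}\subseteq\{0,1\}^d$.*

**Proof.** *Case $q\ge2$.* Let $d=36TH^2=576T^9$. Choose independent uniform vectors $\chi_a\in\{\pm1\}^d$. By Hoeffding's inequality, the probability that some distinct pair has $|\chi_a^\top\chi_{a'}|>d/H$ is at most $2^{18T}e^{-18T}<1$. Fix vectors with no such pair, and set
$$x_a=d^{-1/q}\chi_a,\qquad u_a=d^{-1/q'}\chi_a.$$
This gives (E1). The Gram matrix of at most $H$ of the $\chi_a$ has norm at most $2d$, and $\|x\|_2^2\le d^{1-2/q}$ on $\mathcal X$. Thus
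$$\sum_{a\in A}(x^\top u_a)^2\le d^{-2/q'}\cdot2d\cdot d^{1-2/q}=2.$$

*Case $1<q<2$.* Let $P$ be the least prime that is at least $9TH^{q'}$. Index the $d=P^2$ coordinates by $\mathbb F_P^2$. Assign to the points $a$ distinct polynomials of degree less than $9T$, with graphs $\Gamma_a$. Then $|\Gamma_a|=P$, and two graphs share at most $9T\le PH^{-q'}$ coordinates. Set
$$x_a=P^{-1/q}\mathbf 1_{\Gamma_a},\qquad u_a=P^{-1/q'}\mathbf 1_{\Gamma_a}.$$
This gives (E1).

For $a\in A$, write $u_a=u_a'+u_a''$, where $u_a'$ keeps the coordinates that lie in no other graph indexed by $A$. The $u_a'$ have disjoint supports and $\|u'_a\|_{q'}\le1$. By Hölder's inequality, $\sum_{a\in A}|x^\top u_a'|^q\le1$. Also $\|u_a''\|_{q'}\le(H\cdot H^{-q'})^{1/q'}=H^{-1/q}$, so $\sum_{a\in A}|x^\top u_a''|^q\le1$. The triangle inequality gives (E2).

*General setting.* Use the same graphs, with $P$ the least prime that is at least $9TH$. Set $x_a=\mathbf 1_{\Gamma_a}$ and $u_a=x_a/P$. Then (E1) holds, and the sum in (E2) is at most $1+|A|/H\le2$. $\blacksquare$

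Define
$$\theta_j=\epsilon\sum_{i=1}^m\beta_{j,i}\,u_{a_{j,i}},\qquad\Theta(m,\epsilon)=\mathrm{conv}\{\pm\theta_j:j\in[M]\},\qquad b=\epsilon\, m^{1-1/s}.$$
By (E2) and Hölder's inequality, $\|\theta_j\|_{\mathcal X}\le2b\le2T$. By (E1),
$$\big|x_{a_{j,i}}^\top\theta_j-\epsilon\beta_{j,i}\big|\le\frac mH\le\frac1{4T^3}.\tag{4}$$

### B.3 Every mixture has large regret

**Lemma 9.** *For $\Theta(m,\epsilon)$, the following hold.*

1. *If $m=T$, then $\mathcal R_{\rm mix}\ge T(\epsilon/2-\epsilon^2/8)-1$.*
2. *If $\epsilon=\sqrt{m/T}$, then every mixture has expected regret at least $m/20-1$ on some well-specified i.i.d. source. In particular, $\bar{\mathcal R}_{\rm mix}\ge m/20-1$.*

**Proof.** *Part 1.* Apply (W2) to $\phi(a,y)=2f(y|x_a)$ and integrate over $\pi$. For some $j$, the mixture assigns probability at most $2^{1-T}$ to the labels of the sequence $(x_{a_{j,t}},\beta_{j,t})_{t\le T}$. By (4), its regret to $\theta_j$ is at least
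$$T\log\big(2\sigma(\epsilon)\big)-\log2-\frac1{4T^2}.$$
Finally, $\log(2\sigma(\epsilon))=\epsilon/2-\log\cosh(\epsilon/2)\ge\epsilon/2-\epsilon^2/8$.

*Part 2.* Source $j$ draws indices $i_1,\dots,i_T$ independently and uniformly from $[m]$. It presents the features $x_{a_{j,i_t}}$ and draws the labels from $\theta_j$.

Condition on the indices, and let $n_i$ be the number of occurrences of $i$. Let $P_{i,\beta}$ be the law of $n_i$ independent labels with logit $\epsilon\beta$, and let $\bar P_i=(P_{i,1}+P_{i,-1})/2$. Group the labels by index and put
$$P_j=\prod_iP_{i,\beta_{j,i}},\qquad r_j=\log\frac{P_j}{\prod_i\bar P_i}.$$
Let $P_j'$ be the true law of the labels, and let $Q_j$ be the law that the mixture assigns given these features. The Donsker–Varadhan inequality gives
$$D(P_j'\|Q_j)\ge\mathbb E_{P_j'}r_j-\log\mathbb E_{Q_j}e^{r_j}.\tag{5}$$

For the first term, symmetry gives $\mathbb E_{P_j}r_j=\sum_iI(n_i)$. We have $|r_j|\le T\epsilon\le T$. Since $\sigma$ is $1/4$-Lipschitz, (4) gives $\|P_j-P_j'\|_1\le1/(8T^2)$. Hence
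$$\mathbb E_{P_j'}r_j\ge\sum_iI(n_i)-\frac1{8T}.$$

For the second term, take an expert $f$ and a point $a\in\{i\}\times[N]$, and define
$$\phi_f(a,\beta)=\sum_{y\in\{\pm1\}^{n_i}}\frac{P_{i,\beta}(y)}{\bar P_i(y)}\prod_{l=1}^{n_i}f(y_l|x_a).$$
This function is nonnegative, does not depend on $j$, and satisfies $\phi_f(a,1)+\phi_f(a,-1)=2$. Moreover,
$$\mathbb E_{Q_j}e^{r_j}=\int\prod_i\phi_f(a_{j,i},\beta_{j,i})\,\pi(df).$$
By (W2) and Jensen's inequality, the average of $\log\mathbb E_{Q_j}e^{r_j}$ over $j$ is at most $\log2$.

Now average (5) over $j$ and over the indices. By Lemma 1, the result is at least $m/20-\log2-1/(8T)\ge m/20-1$. Some source attains at least this average. $\blacksquare$

### B.4 An algorithm with small regret

**Lemma 10.** *For every $k\in[T]$, the polytope $\Theta(m,\epsilon)$ has $\mathcal R=O(k\log T+b^2T/k^2)$.*

**Proof.**

*Step 1: Sparse features.* Given the feature vector $x_t$ of round $t$, define $c_t\in\mathbb R^U$ by
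$$c_{t,a}=x_t^\top u_a\cdot\mathbf 1\{|x_t^\top u_a|>T^{-2}\}.$$
If $H$ entries were nonzero, (E2) would give $H<(2T^2)^s\le H$. So $c_t$ has fewer than $H$ nonzero entries, and $\|c_t\|_s\le2$. With $g_{t,j}=\sum_a\beta_j(a)c_{t,a}$, we have
$$|x_t^\top\theta_j-\epsilon g_{t,j}|\le1/T.\tag{6}$$

*Step 2: Short names.* The algorithm keeps a list of points of $U$. On seeing $x_t$, it appends, in a fixed order, the points in the support of $c_t$ that are not yet listed. The list never has more than $TH$ entries.

A *name* is a sequence of at most six pairs, each consisting of a position in $[TH]$ and a sign. There are $n_0\le(2TH+1)^6$ names. The value of a name in round $t$ is defined as follows.

- If the name has six positions, all already filled, and they hold six distinct points of some $W_j$, its value is $g_{t,j}$. This $j$ is unique by (W1).
- Otherwise, its value is the signed sum of $c_{t,a}$ over the points $a$ in its filled positions.

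These values depend only on $x_1,\dots,x_t$.

Fix $x^T$. For each word $j$, some name has value $g_{t,j}$ in *every* round. To see this, take the positions and signs of the first six points of $W_j$ that enter the list, or of all such points if there are fewer. Until the sixth position is filled, the filled positions contain every point of $W_j$ on which $c_t$ is nonzero. Afterwards the first rule applies.

Likewise, for each point $a$, a name of length at most one has value $c_{t,a}$ in every round.

*Step 3: The algorithm.* A *program* is a sequence of $n\ge0$ signed names. Its logit is $\epsilon/k$ times the signed sum of their values. Its weight is $2^{-n-1}(2n_0)^{-n}$, and these weights sum to one. The algorithm predicts with the posterior average over programs.

*Step 4: Rounding a comparator.* Write $\theta^*=\sum_j\alpha_j\theta_j$ with $\sum_j|\alpha_j|\le1$. Independently round each $k\alpha_j$ to an adjacent integer $\kappa_j$ with mean $k\alpha_j$. With $\omega_j=\mathrm{Var}(\kappa_j)$, we have
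$$\mathbb E\sum_j|\kappa_j|\le k,\qquad0\le\omega_j\le1,\qquad\sum_j\omega_j\le k.$$

The integer $V_a=\sum_j\kappa_j\beta_j(a)$ has variance $\lambda_a=\sum_{j:a\in W_j}\omega_j$. Let $A=\{a:\lambda_a>2\}$. The vector $\omega$ is a convex combination of indicators of sets of size at most $k$. Therefore (3) gives
$$\sum_{a\in A}\lambda_a=\sum_j\omega_j|W_j\cap A|\le|A|+3k\le\frac12\sum_{a\in A}\lambda_a+3k.$$
It follows that $\sum_{a\in A}\lambda_a\le6k$.

We correct the points of $A$ individually. For $a\in A$, let $V_a'$ be an unbiased rounding of $\mathbb EV_a$ to an adjacent integer, independent of everything else. For $a\notin A$, let $V_a'=V_a$. By Step 2, one random program has, in all rounds, the logit
$$z_t=\frac\epsilon k\sum_aV_a'c_{t,a}=\frac\epsilon k\Big(\sum_j\kappa_jg_{t,j}+\sum_{a\in A}(V_a'-V_a)c_{t,a}\Big).$$
Its expected length is at most
$$k+\sum_{a\in A}\sqrt{\lambda_a+1/4}\le k+\sum_{a\in A}\lambda_a\le7k.$$
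By (6), $|\mathbb Ez_t-x_t^\top\theta^*|\le1/T$.

*Step 5: Variance.* By independence,
$$\mathrm{Var}\Big(\sum_aV_a'c_{t,a}\Big)\le\frac14\|c_t\|_2^2+\sum_j\omega_j\Big(\sum_{a\in W_j\setminus A}|c_{t,a}|\Big)^2.$$
The first term is at most $1$, since $s\le2$. Hölder's inequality and $\|c_t\|_s\le2$ bound the second term by
$$m^{2-2/s}\,2^{2-s}\sum_j\omega_j\sum_{a\in W_j\setminus A}|c_{t,a}|^s
= m^{2-2/s}\,2^{2-s}\sum_{a\notin A}\lambda_a|c_{t,a}|^s\le8m^{2-2/s}.$$
Thus $\mathrm{Var}(z_t)\le9b^2/k^2$. By (1), the regret is at most
$$\log2+7k\log(4n_0)+1+\frac{9b^2T}{8k^2}.$$
Since $\log n_0=O(\log T)$, the lemma follows. $\blacksquare$

### B.5 Choice of parameters

**Proof of Theorem 4.** For $\Theta_1$, take $m=T$ and $\epsilon=F_s(k)/T$. Then $b^2T=\epsilon^2T^{3-2/s}\le k^3$.

For $\Theta_2$, take $m=\lfloor G_s(k)\rfloor$ and $\epsilon=\sqrt{m/T}$. Then $b^2T=m^{3-2/s}\le k^3$.

In both cases Lemma 10 gives $\mathcal R=O(k\log T)$. Lemma 9 gives the two lower bounds, using $\epsilon/2-\epsilon^2/8\ge3\epsilon/8$. $\blacksquare$

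**Proof of Theorem 5.** Take $q=\infty$, $m=T$ and $\epsilon=B/\sqrt{T+1}$. Then
$$\|\theta_j\|_2^2\le\frac{\epsilon^2}d\Big(T+\frac{T^2}H\Big)\le\frac{B^2}d,$$
so $\|\theta_j\|_1\le B$. Since $b\le B$, Lemma 10 with $k=\lceil(B^2T/\log T)^{1/3}\rceil$ gives the bound on $\mathcal R$. The lower bound on $\mathcal R_{\rm mix}$ follows from Lemma 9 and $T/\sqrt{T+1}\ge\sqrt T-1/(2\sqrt T)$.

For the upper bound, use the prior $\pi=\mathcal N(0,\nu^2I)$ and let $Q=\mathcal N(\theta^*,\nu^2I)$. By Jensen's inequality, the loss of the mixture is at most $D(Q\|\pi)$ plus the mean loss under $Q$. The expansion in the proof of Lemma 2 then bounds the regret by
$$\frac{B^2}{2d\nu^2}+\frac{Td\nu^2}8.$$
This equals $B\sqrt T/2$ when $d\nu^2=2B/\sqrt T$. $\blacksquare$

Finally, consider the nonconvex set $\{\pm\theta_j\}$ with $m=T$ and $\epsilon=1$. Programs of length one with $k=1$ give regret $O(\log T)$, by (6). The proof of Lemma 9 uses only vertices, so $\mathcal R_{\rm mix}\ge3T/8-1$. This proves the remark in Section 7.

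## Appendix C. Proof of Theorem 6

Let $v=\lfloor20\,\mathcal C\rfloor+1$. The point prior at $\theta=0$ has regret at most $T\log2$. This handles the cap at $T$ in $F_s$ and $G_s$, and also the case $v>T$. Assume from now on that $v\le T$.

### C.1 A coarse grid

**Lemma 11.** *There are a finite set $\Psi\subset\mathbb R^d$ and a number $\Delta>0$ with*
$$\log|\Psi|=O(v\Lambda^2),\qquad\Delta=O\big(\Lambda v^{3/2}/\sqrt T\big),$$
*such that every $\theta^*\in\Theta$ equals $\psi+\zeta$ for some $\psi\in\Psi$ and $\|\zeta\|_{\mathcal X}\le\Delta$.*

**Proof.** Regard $\Theta$ as a class of linear functions on $\mathcal X$, and let $\epsilon=\sqrt{v/T}$.

*Step 1: Shattering.* Suppose that $x^{(1)},\dots,x^{(v)}$ are $2\epsilon$-shattered. For a sign vector $\beta$, take half the difference of the witnesses for $\beta$ and $-\beta$. This is a point $\theta\in\Theta$ with $\beta_i\,\theta^\top x^{(i)}\ge\epsilon$ for all $i$.

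The image of $\Theta$ under $\theta\mapsto(\theta^\top x^{(i)})_{i\le v}$ is therefore a compact convex set whose support function is at least $\epsilon\|\cdot\|_1$. So it contains $[-\epsilon,\epsilon]^v$. For each $\beta$, choose a parameter whose logits are exactly $\epsilon\beta_i$, and let $\beta$ be uniform.

A design that uses $x^{(i)}$ exactly $n_i$ times has mutual information $\sum_iI(n_i)$. Averaging over uniformly random designs and using Lemma 1 gives $\mathcal C\ge v/20$. This contradicts the choice of $v$. Hence $\mathrm{vc}(\Theta,2\epsilon)<v$.

*Step 2: Entropy.* Put $\tau=2\epsilon/c_0$. Apply Theorem 3 to $\Theta/(B+3/c_0)$ with $t=\tau/(B+3/c_0)<1$. For every probability measure $\mu$ on $\mathcal X$, the class $\Theta$ is covered by $2^K$ balls of radius $\tau$ in $L_2(\mu)$, where
$$K=\Big\lceil c_1v\log_2\big((B+3)\sqrt T\big)\Big\rceil=O(v\Lambda).$$

*Step 3: A subspace.* Let $\delta=5K\tau$. For as long as possible, choose points $\theta_1,\theta_2,\ldots\in\Theta$, each at $\|\cdot\|_{\mathcal X}$-distance more than $\delta$ from the span of its predecessors. We claim that fewer than $K$ points are chosen.

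Suppose that $K$ are chosen. By the Hahn–Banach theorem, there are $z_1,\dots,z_K\in\mathrm{conv}(\pm\mathcal X)$ with
$$z_j^\top\theta_j>\delta,\qquad z_j^\top\theta_i=0\quad(i<j).$$
The image of $\Theta$ under $\theta\mapsto(z_j^\top\theta)_{j\le K}$ contains the symmetric convex hull of the columns of a triangular matrix whose diagonal entries exceed $\delta$. Its volume is thus at least $(2\delta)^K/K!\ge(10\tau)^K$.

On the other hand, write $z_j=\sum_x\alpha_j(x)\,x$ as a finite sum over $\mathcal X$ with $\sum_x|\alpha_j(x)|\le1$. Choose a finitely supported probability measure $\mu\ge\frac1K\sum_j|\alpha_j|$. For every function $g$, the Cauchy–Schwarz inequality gives
$$\sum_j\Big(\sum_x\alpha_j(x)g(x)\Big)^2\le K\|g\|_{L_2(\mu)}^2.$$
By Step 2, the same image is covered by $2^K$ Euclidean balls of radius $\tau\sqrt K$. Each has volume at most $(\sqrt{2\pi e}\,\tau)^K$. Since $2\sqrt{2\pi e}<10$, this is a contradiction.

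*Step 4: The grid.* Every point of $\Theta$ is therefore within $\delta$ of one subspace of dimension less than $K$. Its nearest point in that subspace has seminorm at most $2B$. Let $\Psi$ be a $\delta$-net of the ball of radius $2B$ in the subspace. The usual volume bound, applied modulo the kernel of the seminorm, gives $|\Psi|\le(1+4B/\delta)^K$. Since $\delta\ge T^{-1/2}$, the lemma holds with $\Delta=2\delta$. $\blacksquare$

This already proves Theorem 6 in the general setting. Use the uniform prior on $\Psi$. By (1), the regret is at most
$$\log|\Psi|+T\Delta=O(\Lambda^2v^{3/2}\sqrt T).$$
By (2), the expected regret is at most
$$\log|\Psi|+T\Delta^2/8=O(\Lambda^2v^3).$$

### C.2 Sampling the remainder

We now work in the $L_q$ setting, where $\|\zeta\|_{q'}\le\Delta$. Let $\Xi$ be the set of vectors with at most one nonzero coordinate, whose value is a multiple of $1/T$ of magnitude at most $\Delta^{q'}(dT)^{q'-1}$. Since $\Delta=O(\Lambda T)$, we have $\log|\Xi|=O(\Lambda)$.

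**Lemma 12.** *If $\|\zeta\|_{q'}\le\Delta$, there is a random $\xi\in\Xi$ such that, for every $n\ge1$, the average $\bar\xi$ of $n$ independent copies satisfies*
$$|x^\top(\mathbb E\bar\xi-\zeta)|\le2/T,\qquad\mathbb E|x^\top(\bar\xi-\mathbb E\bar\xi)|^s\le4\Delta^sn^{1-s}\qquad\text{for all }x\in\mathcal X.$$

**Proof.** Delete the coordinates of $\zeta$ of magnitude below $1/(dT)$, and call the result $\eta$. This changes each logit by at most $1/T$. If $\eta=0$, take $\xi=0$.

Otherwise, choose coordinate $i$ with probability $P_i=|\eta_i|^{q'}/\|\eta\|_{q'}^{q'}$, and let $\xi_0=(\eta_i/P_i)e_i$. Then $\mathbb E\xi_0=\eta$. In the sums below, $i$ ranges over the support of $\eta$.

If $q\le2$, the identity $q'(q-1)=q$ gives
$$\mathbb E|x^\top\xi_0|^q=\|\eta\|_{q'}^q\sum_i|x_i|^q\le\Delta^q.$$
If $q>2$, Hölder's inequality gives
$$\mathbb E(x^\top\xi_0)^2=\|\eta\|_{q'}^{q'}\sum_i|\eta_i|^{2-q'}x_i^2\le\|\eta\|_{q'}^2\|x\|_q^2\le\Delta^2.$$

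Round $\xi_0$ toward zero to a multiple of $1/T$ to obtain $\xi\in\Xi$. This changes each logit by at most $1/T$ and does not increase its magnitude. The first claim follows, and $\mathbb E|x^\top\xi|^s\le\Delta^s$.

For the second claim, let $X_l,X_l'$ be independent copies of $x^\top\xi$. Symmetrization and $1\le s\le2$ give
$$\mathbb E\Big|\sum_{l\le n}(X_l-\mathbb EX_l)\Big|^s\le\mathbb E\Big(\sum_{l\le n}(X_l-X_l')^2\Big)^{s/2}\le\sum_{l\le n}\mathbb E|X_l-X_l'|^s\le4n\Delta^s.$$
Divide by $n^s$. $\blacksquare$

### C.3 Worst-case labels

Let $n=\lceil\Delta T^{1/s}\rceil$. Use the uniform prior on tuples $(\psi,\xi_1,\dots,\xi_n)\in\Psi\times\Xi^n$, where a tuple represents the logistic model $\psi+\frac1n\sum_l\xi_l$.

Apply (1) with the random tuple supplied by Lemmas 11 and 12. Since $\min\{|Z|,Z^2/8\}\le|Z|^s$, the regret is at most
$$\log|\Psi|+n\log|\Xi|+2+4T\Delta^sn^{1-s}=O(v\Lambda^2+n\Lambda)=O\big(\Lambda^2v^{3/2}T^{1/s-1/2}\big).$$
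This proves the first bound of Theorem 6. It also proves the second when $s=2$, because $G_2=F_2$.

### C.4 Well-specified labels for $1<q<2$

Let $n=\lceil v^{3s/(3s-2)}\rceil$. Let $r$ be the least odd integer that is at least $16\log n$, so that $r=O(\Lambda)$.

Use the uniform prior on $\Psi\times\Xi^{nr}$. Split the $nr$ vectors of a tuple into $r$ groups with averages $\bar\xi_1,\dots,\bar\xi_r$. The corresponding expert has logit
$$x^\top\psi+\mathrm{clip}_{[-\Delta,\Delta]}\Big(\operatorname*{median}_{l\le r}\ x^\top\bar\xi_l\Big).$$

Given $\theta^*=\psi+\zeta$, draw the vectors independently as in Lemma 12, and fix $x\in\mathcal X$. By Markov's inequality, each $x^\top\bar\xi_l$ is within $16\Delta n^{1/s-1}+2/T$ of $x^\top\zeta$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance except with probability at most $e^{-r/8}\le n^{-2}$.

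Since $|x^\top\zeta|\le\Delta$, clipping does not increase the error, and it bounds the error by $2\Delta$. The mean squared error of the logit is therefore $O(\Delta^2n^{2/s-2}+T^{-2})$. By (2), the expected regret is at most
$$\log|\Psi|+nr\log|\Xi|+O\big(\Lambda^2v^3n^{2/s-2}+1\big).$$
Since $v\le n$ and $v^3\le n^{3-2/s}$, this is $O(\Lambda^2n)=O\big(\Lambda^2v^{3s/(3s-2)}\big)$. This completes the proof of Theorem 6. $\blacksquare$
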